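# A short analysis of local improvement for path packing and test covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the path packing problem one looks for as many vertex-disjoint paths of length 2 in a graph as possible. The heuristic $H_k$ repeatedly trades at most $k$ of its paths for a larger number. De Bontridder et al. showed that $H_1$, $H_2$, $H_3$, and $H_4$ have performance ratios exactly $1/2$, $5/9$, $7/11$, and $2/3$. Their proof of the last two values classifies the paths into many types and bounds the frequencies of these types by linear programming.

We give a short, self-contained proof of the full theorem. The four guarantees follow from one exchange argument and a count with small integer weights, and the four worst-case instances come from one construction. We also recover the corresponding ratios for the test cover problem with tests of size 2.

## 1 Introduction

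An instance of the *problem of packing paths of length* 2 (PPP2) is a graph $G=(V,E)$ on $m$ vertices. Throughout, a *path* has three vertices and two edges, and need not be induced. A *packing* is a collection of vertex-disjoint paths that leaves at least one vertex uncovered. We seek a packing of maximum size $\pi^*$.

The uncovered vertex is required because of the *test cover problem* (TCP). There one is given items and subsets of items, called tests, and must select as few tests as possible so that no two items belong to exactly the same selected tests. If all tests have size 2 (TCP2), they are the edges of a graph, and large packings in this graph correspond to small test covers.

De Bontridder, Halldórsson, Halldórsson, Hurkens, Lenstra, Ravi & Stougie [3] studied both problems. Their paper culminates in its Theorem 5.1, which determines the performance ratios of four local improvement heuristics for the PPP2 and yields their best guarantee, $7/6$, for the TCP2. This is the theorem that we prove. In [3] its first two guarantees are taken from a theorem of Hurkens & Schrijver [7]. The proof of the other two is only outlined, and is the subject of a separate paper [4]. We know of no other proof. Earlier, Halldórsson, Halldórsson & Ravi [5] had obtained $7/6+\epsilon$ for the TCP2. Set packing algorithms with much larger exchanges reach a ratio of $3/4-\epsilon$ [2], but do not determine the ratios of these four heuristics.

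In Section 2 we state the theorem and recall the earlier approach. Section 3 proves the guarantees. The simplification comes from choosing, in advance, one *substitute* for each path of the local optimum. Substitutes never collide with each other, so one lemma covers every exchange that we need. Section 4 shows that the guarantees are tight, and Section 5 transfers them to the TCP2. None of the proofs relies on a cited result.

Several ingredients are familiar. Reading local optimality as a Hall condition on small sets goes back to [7]. Sliding a path onto neighboring uncovered vertices is a standard move for this problem; see, for example, [8]. Distributing weight between a local and a global optimum is common in the analysis of local search. It is used for path partitions in [1] and for star packings in [6], where uncovered vertices are charged to covered neighbors in the optimal solution.

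## 2 Local improvement for the PPP2

A packing is *$k$-optimal* if, for $0\le j\le k$, no packing arises from it by removing $j$ paths and inserting $j+1$. A 0-optimal packing is called *maximal*. The heuristic $H_k$ starts from an arbitrary maximal packing and performs such exchanges until it reaches a $k$-optimal one. (Once there are at least $k$ paths, it suffices to try $j=k$, since a path may be removed and inserted again.) Its performance ratio $\rho_k$ is the infimum of $|\mathcal P|/\pi^*$ over all graphs with $\pi^*>0$ and all their $k$-optimal packings $\mathcal P$.

**Theorem 2.1** (De Bontridder et al. [3] [4]) *The heuristics $H_1,\ldots,H_4$ satisfy*
$$\rho_1=\tfrac12,\qquad \rho_2=\tfrac59,\qquad \rho_3=\tfrac7{11},\qquad \rho_4=\tfrac23,$$
*and each ratio is attained on arbitrarily large graphs.*

For packing arbitrary triples, the analogous ratios are $1/2$, $5/9$, $3/5$, and $13/21$ [7]. A proof for $k=3$ or $k=4$ must therefore exploit the shape of a path. The argument outlined in [3] does so through eight vertex labels and 96 path types. Of these types, 56 become the variables of a linear program, whose constraints come from a study of improvable configurations.

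We use the shape of a path only to find good substitutes, in Lemma 3.1. After that, the four ratios take a common form:
$$\rho_k=\frac{t_k}{t_k+4},\qquad\text{where } (t_1,t_2,t_3,t_4)=(4,5,7,8).$$

## 3 The performance guarantees

Fix $k\in\{1,2,3,4\}$, a $k$-optimal packing $\mathcal P$, and a maximum packing $\mathcal Q$. We may assume that $|\mathcal P|<|\mathcal Q|$. Any $|\mathcal P|+1$ disjoint paths then leave a vertex uncovered, so this requirement never obstructs an exchange.

### 3.1 Substitutes

Form a simple bipartite graph with sides $\mathcal P$ and $\mathcal Q$, in which $P\in\mathcal P$ and $Q\in\mathcal Q$ are joined by a *link* if they share a vertex. In this section, *neighbor* and *degree* refer to this bipartite graph. All degrees are at most 3. Each $Q\in\mathcal Q$ has degree $d(Q)\ge1$, because $\mathcal P$ is maximal.

Call a vertex *covered* if it lies on a $\mathcal P$-path. For each uncovered vertex $v$ of a $\mathcal Q$-path, choose a nearest covered vertex $u$ along that path, and assign $v$ to the $\mathcal P$-path through $u$. The *region* of $P\in\mathcal P$ consists of its own vertices and those assigned to it. The regions are disjoint, and together they contain all vertices of the $\mathcal Q$-paths. A $\mathcal Q$-path meets the region of $P$ only if it is a neighbor of $P$.

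Among the paths inside the region of $P$, choose one that meets the fewest $\mathcal Q$-paths. This is the *substitute* $P^*$; it may be $P$ itself. A link $PQ$ is *hard* if $Q$ meets $P^*$, and *soft* otherwise. Let $h(P)$ be the number of hard links at $P$, which is the number of $\mathcal Q$-paths that meet $P^*$.

**Lemma 3.1** *Each $Q\in\mathcal Q$ with $d(Q)\le2$ has a neighbor $P$ with $h(P)\le d(Q)$.*

PROOF. If $d(Q)=1$, then $Q$ lies in the region of its neighbor $P$, and it meets just one $\mathcal Q$-path. Hence $h(P)\le 1$.

If $d(Q)=2$, then two vertices of $Q$ lie in the region of the same neighbor $P$. We find a path in this region that has two vertices on $Q$. If both of these vertices are on $P$, take $P$. Otherwise one of them, $v$, is the only uncovered vertex of $Q$, and is adjacent along $Q$ to a vertex $u$ of $P$. In that case take the edge $vu$ followed by an edge of $P$ at $u$. The path found meets at most two $\mathcal Q$-paths, so $h(P)\le2$. □

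For each $Q$ of degree 2, fix such a neighbor and call it the *head* of $Q$. The other neighbor is the *tail* of $Q$. Thus a path $P$ with $h(P)=3$ is never a head.

**Lemma 3.2** *If a set $\mathcal X\subseteq\mathcal Q$ has at most $k$ neighbors in total, then at least $|\mathcal X|$ of them have a hard link to $\mathcal X$.*

PROOF. Let $\mathcal N$ be the set of neighbors, and let $\mathcal F\subseteq\mathcal N$ consist of those with a hard link to $\mathcal X$. Suppose that $|\mathcal F|<|\mathcal X|$. Remove $\mathcal N$ from $\mathcal P$, and insert $|\mathcal F|+1$ paths of $\mathcal X$ together with the substitutes of the paths in $\mathcal N\setminus\mathcal F$.

Each inserted substitute stays in its own region, so it avoids the other substitutes and the paths of $\mathcal P\setminus\mathcal N$. The paths of $\mathcal X$ avoid $\mathcal P\setminus\mathcal N$ by the definition of $\mathcal N$, and they avoid the inserted substitutes by the definition of $\mathcal F$. We have traded $|\mathcal N|\le k$ paths for $|\mathcal N|+1$, a contradiction. □

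A link $PQ$ is *critical* if it is the only hard link at $Q$. For sets of one and of two paths, Lemma 3.2 gives the following.

(a) If $d(Q)\le k$, then $Q$ has a hard link.

(b) If $PQ$ and $PQ'$ are distinct critical links, then $d(Q)+d(Q')-1>k$.

### 3.2 Weights

We will weight the links so that the total is at least $t_k$ at each $\mathcal Q$-path and at most $t_k+4$ at each $\mathcal P$-path. Summing over all links then gives
$$t_k|\mathcal Q|\le(t_k+4)|\mathcal P|. \tag{1}$$

Every soft link gets weight 2. If $d(Q)=1$, then the link at $Q$ is hard by (a), and it gets weight $t_k$. By Lemma 3.1 the neighbor of $Q$ has no other hard link, so its total is at most $t_k+2+2$, as required.

It remains to weight the hard links at $\mathcal Q$-paths of degree 2 or 3, and to bound the total at a path $P\in\mathcal P$ that has no neighbor of degree 1.

*The case $k=1$.* Give all these links weight 2. Each $\mathcal Q$-path has total at least 4, and $P$ has total at most 6.

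*The case $k=2$.* At each $\mathcal Q$-path of degree 2, give weight 3 to one hard link, which exists by (a). Give the remaining links weight 2. Each $\mathcal Q$-path has total at least 5, and $P$ has total at most 9.

For $k=3$ and $k=4$, every $\mathcal Q$-path has a hard link by (a), and we use Table 1. With the soft links included, each row has total at least 7 for $k=3$ and at least 8 for $k=4$.

| $d(Q)$ | hard links at $Q$ | $k=3$ | $k=4$ |
|:-:|:--|:--|:--|
| 2 | one (critical) | 5 | 6 |
| 3 | one (critical) | 3 | 4 |
| 2 | two (to head, to tail) | 4, 3 | 5, 3 if the tail has a link of weight 6; otherwise 4, 4 |
| 3 | two or three | 3 each | 3 each |

Table 1: Weights of the hard links

*The case $k=3$.* By (b), $P$ has at most one link of weight 5. If $h(P)\le2$, its total is at most $5+4+2=11$. If $h(P)=3$, it is not a head, and its total is at most $5+3+3=11$.

*The case $k=4$.* Suppose first that $P$ has no link of weight 6. If $h(P)\le2$, its total is at most $5+5+2=12$. If $h(P)=3$, it is not a head, and its total is at most $4+4+4=12$.

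Now suppose that $P$ has a link $PQ_1$ of weight 6. By (b), it has no other critical link. It has no link $PQ$ of weight 5 either. Otherwise the tail $P'$ of $Q$ would have a link $P'Q_2$ of weight 6. The three distinct paths $Q_1,Q,Q_2$ would then have at most four neighbors, and hard links only to $P$ and $P'$, contrary to Lemma 3.2.

Hence, if $h(P)\le2$, the total at $P$ is at most $6+4+2=12$. If $h(P)=3$, then each of the other two links either has $P$ as a tail in the third row of the table or belongs to the last row. Both have weight 3, and the total is $6+3+3=12$.

This establishes (1), and so $\rho_k\ge t_k/(t_k+4)$ for $k=1,\ldots,4$.

## 4 Worst-case instances

Tight instances were first given in [3]. We construct ours in a way that makes local optimality easy to check, and make no claim that the graphs themselves are new.

A *gadget* is a graph whose vertices can be partitioned into $q$ paths. In it we designate $p$ disjoint *base paths*, which need not belong to the partition, and $s$ vertices outside the base paths, called *terminals*. A *selection* is the subgraph obtained by keeping $i$ base paths and $j$ terminals, and deleting the other terminals and the vertices of the other base paths. The gadget is *$k$-safe* if no selection with $i+j\le k$ contains $i+1$ disjoint paths.

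**Lemma 4.1** *A $k$-safe gadget yields a graph with $\pi^*=(m-1)/3=2q+s$ that has a $k$-optimal packing of size $2p+s$.*

PROOF. Take two copies of the gadget. For each terminal $v$, with copies $v'$ and $v''$, add a new path and join its middle vertex $\bar v$ to $v'$ and $v''$. Finally, add an isolated vertex. The two partitions and the $s$ new paths cover all other vertices, which gives the value of $\pi^*$.

Let $\mathcal P$ consist of the $2p$ base paths and the $s$ *bridges* $(v',\bar v,v'')$. Remove $j$ bridges, $i'$ base paths of the first copy, and $i''$ of the second, with $i'+i''+j\le k$. Consider disjoint paths on the vertices that are now uncovered. At most $j$ of them contain a vertex $\bar v$. Each of the others lies within one copy of the gadget, so by safety there are at most $i'+i''$ of them. No path is gained. □

*The case $k=1$.* The gadget is a single path, with its two ends as terminals and no base path. A selection with $j\le1$ has at most two vertices, so the gadget is 1-safe.

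*The cases $k=2$ and $k=3$.* Take three disjoint paths $(x,x_1,x_2)$, $(y,y_1,y_2)$, $(z,z_1,z_2)$, and add the edges of the base path $(x,y,z)$. The terminals are $x_1,y_1,z_1$, together with $x_2,z_2$ if $k=3$.

Suppose that a selection contains $i+1$ disjoint paths. At most $i$ of them contain $y$, so one avoids $y$, and by symmetry it is $(x,x_1,x_2)$. This path forces $i=1$ and uses $k-1$ terminals. The second path consists of three consecutive vertices of
$$y_2,\ y_1,\ y,\ z,\ z_1,\ z_2,$$
so it uses the terminal $y_1$ or $z_1$. Hence $i+j\ge k+1$, and the gadget is $k$-safe.

*The case $k=4$.* Take four disjoint paths $(z_1,c_1,x_2)$, $(z_2,c_2,x_1)$, $(y_1,a_1,b_1)$, $(y_2,a_2,b_2)$, and add the edges of the base paths $(x_1,y_1,z_1)$ and $(x_2,y_2,z_2)$. The terminals are $a_1,a_2,c_1,c_2$.

Suppose that a selection contains $i+1$ disjoint paths. One of them avoids both $y_1$ and $y_2$, and by symmetry it is $(z_1,c_1,x_2)$. This path forces $i=2$ and uses one terminal. Each of the other two paths consists of three consecutive vertices of
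$$b_1,\ a_1,\ y_1,\ x_1,\ c_2,\ z_2,\ y_2,\ a_2,\ b_2,$$
so each uses a terminal as well. Hence $i+j\ge5$, and the gadget is 4-safe.

| $k$ | $p$ | $q$ | $s$ | $2p+s$ | $2q+s$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 0 | 1 | 2 | 2 | 4 |
| 2 | 1 | 3 | 3 | 5 | 9 |
| 3 | 1 | 3 | 5 | 7 | 11 |
| 4 | 2 | 4 | 4 | 8 | 12 |

Table 2: Sizes of the local and global optima

Table 2 shows that these instances meet the bound (1). A disjoint union of copies of a $k$-safe gadget is again $k$-safe, which gives arbitrarily large instances with the same ratios. This completes the proof of Theorem 2.1.

## 5 The TCP with tests of size 2

For completeness we include the passage from packings to test covers. The argument is that of [3].

Let the items be the vertices of $G$ and the tests its edges, and assume that a test cover exists. A set $E'\subseteq E$ fails to distinguish two vertices precisely when both are isolated in $(V,E')$ or the two form a component. Thus $E'$ is a test cover if and only if all components of $(V,E')$, apart from at most one isolated vertex, have three or more vertices. A minimum test cover, of size $\tau^*$, has at least $m-\tau^*$ components. Taking a path from all but one of them gives
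$$\tau^*\ge m-1-\pi^*\ge2\pi^*. \tag{2}$$

Conversely, consider a maximal packing of size $\pi$. A component of $G$ that contains none of its paths is either an isolated vertex or, by maximality, consists of the only three uncovered vertices. There is at most one such component; if it exists, take a spanning tree of it. In the other components, grow the paths into disjoint trees by attaching uncovered vertices one at a time. If there is no exceptional component, stop when one vertex remains. The result is a spanning forest with $\pi+1$ components, and it is a test cover of size $\tau=m-1-\pi$. We call it an *extension* of the packing.

If the packing is produced by $H_k$, then Theorem 2.1 and (2) give
$$\tau-\tau^*\le\pi^*-\pi\le(1-\rho_k)\pi^*\le\tfrac12(1-\rho_k)\tau^*.$$
In the graphs of Section 4, we have $m-1=3\pi^*$ and the edges of a maximum packing form a test cover, so equality holds throughout.

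**Theorem 5.1** (De Bontridder et al. [3]) *On feasible instances of the* TCP *in which every test has size 2, the extensions of $H_1$, $H_2$, $H_3$, and $H_4$ have performance ratios exactly $5/4$, $11/9$, $13/11$, and $7/6$.*
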